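\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tamed Subgradient Langevin Algorithms\\ beyond Convexity and beyond Polynomial Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from a Gibbs measure whose potential is semi-convex, strongly convex at
large distances, and has possibly discontinuous subgradients growing like $|x|^p$. For this
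class, Lytras, Makras and Sabanis proved that their tamed subgradient algorithm SG-TULA has
Wasserstein-2 bias $\cO(\lambda^{1/4})$ in the stepsize $\lambda$. Under the same hypotheses we
obtain the bias $\cO(\exp(-c\lambda^{-1/(p+1)}))$ for a variant in which the tamed subgradient
acts through the sign of the noise. The variant is explicit and unadjusted, and uses one
subgradient per step. The cost of accuracy $\epsilon$ in dimension $d$ falls from
$\widetilde\cO(d^{2p}\epsilon^{-4})$ to $d^{p}\operatorname{polylog}(d/\epsilon)$ steps, from a
cold start and also with mini-batch subgradients. For SG-TULA itself we prove that the exact
worst-case order is $\lambda^{1/2}$, and we reduce the dependence of its bias bound on the
log-Sobolev constant from exponential to linear. All constants are explicit.
\end{abstract}

\section{Introduction, Purpose and Scope}
Potentials in statistics and machine learning often have kinks, several wells, and gradients of
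superlinear growth. A quartic loss with an $\ell_1$ penalty already has all three features. We
ask how accurately an explicit Langevin algorithm can sample
\[
 \pi_\beta(dx)\propto e^{-\beta u(x)}\,dx,\qquad x\in\R^d,
\]
for such a potential $u$, if each step may evaluate one subgradient $h\in\partial u$ and nothing
else.

Lytras, Makras and Sabanis \cite{LMS} treat potentials that are $L$-semi-convex, are
$\mu$-strongly convex at large distances, and satisfy $|h(x)|\le m+K|x|^p$. Their main theorem
bounds the $W_2$ error of the tamed Euler scheme SG-TULA, for $\lambda<1/(4\mu)$, by a multiple
of $\lambda^{1/4}$ plus a geometrically decaying term. The multiple contains a factor of at least
$e^{5L/(2\alpha)}$, where $\alpha$ is the log-Sobolev rate of the Langevin diffusion.

We keep these hypotheses and remove every power of $\lambda$ from the bias. The scheme that does
so, SG-TULAs, follows \cite{LMS} in leaving a linear part of the drift untamed. The remaining
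part is used to bias a coin, which decides the sign of the Gaussian increment. The length of the
step is exponentially distributed.

\medskip
\noindent\textbf{Theorem~\ref{thm:main} (informal).}
\emph{If $\lambda<1/(4\mu)$ and $n\ge1$, then SG-TULAs satisfies}
\[
 W_2\bigl(\pi_\beta,\Law(\theta_n)\bigr)\le
 \underbrace{C_E\exp\Bigl(-\tfrac14(\lambda_\star/\lambda)^{1/(p+1)}\Bigr)}_{\text{discretisation}}
 +\underbrace{C_D\,e^{-\alpha\lambda n/5}}_{\text{contraction}} .
\]
At fixed temperature, $\alpha$ is independent of $d$, $1/\lambda_\star=\cO(d^p)$, and both
prefactors are polynomial in $d$. The constant $C_E$ does not depend on $\lambda$, while $C_D$
grows like $\sqrt{\log(1/\lambda)}$. Accuracy $\epsilon$ is reached in
$\cO((d+\log(1/\epsilon))^p\log^2(d/\epsilon))$ steps, against
$\widetilde\cO(d^{2p}\epsilon^{-4})$ in \cite{LMS}. We also bound the relative entropy, and
Theorem~\ref{thm:batch} shows that mini-batching changes none of the constants.

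A change of scheme cannot be avoided, as the following result on the original algorithm shows.

\medskip
\noindent\textbf{Theorem~\ref{thm:tula} (informal).}
\emph{If $\lambda<1/(4\mu)$ and $n\ge0$, then SG-TULA satisfies}
\[
 W_2\bigl(\pi_\beta,\Law(\theta_n)\bigr)\le
 \underbrace{C_1\lambda^{1/2}}_{\text{discretisation}}
 +\underbrace{C_2\,e^{-\alpha\lambda n/8}}_{\text{contraction}},\qquad C_1=\cO(d^p/\alpha),
\]
\emph{and the exponent $1/2$ cannot be increased, even for a Gaussian target.}
\medskip

Both theorems need only a second moment of the initial condition. The factor $1/\alpha$ is still
exponential in $\beta$ for multi-well potentials. We do not claim that the exponent $1/(p+1)$ or
the power $d^p$ is optimal. Table~\ref{tab:cmp} compares the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\hline
\textbf{Work}&\textbf{Smooth}&\textbf{Growth}&\textbf{Convexity}&\textbf{$W_2$ rate}\\
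\hline
Pedrotti--Whalley \cite{PW}&yes&linear&strong&$\lambda$\\
Xin--Zhang \cite{XZ}&composite (proximal)&linear&strong&$\lambda$, up to logarithms\\
Fruehwirth--Habring \cite{FH}&no&linear&strong&$\lambda^{1/2}$\\
Johnston et al.\ \cite{JLMS}&no&linear&at infinity&$\lambda^{1/8}$\\
SG-TULA \cite{LMS}&no&superlinear&at infinity&$\lambda^{1/4}$\\
\hline
\textbf{SG-TULA (Theorem \ref{thm:tula})}&no&superlinear&at infinity&$\lambda^{1/2}$, sharp\\
\textbf{SG-TULAs (Theorem \ref{thm:main})}&no&superlinear&at infinity&$\exp(-c\lambda^{-1/(p+1)})$\\
\hline
\end{tabular}
\caption{Dependence of the bias on the stepsize for unadjusted schemes.}\label{tab:cmp}
\end{table}

\section{Literature Review}
\subsection{Unadjusted Langevin Algorithms}
Taming was brought to Langevin sampling in \cite{TULA}. Subgradient schemes with at most linear
growth are analysed in \cite{DMM,FH,JLMS}, and \cite{LMS}, the work closest to ours, combines the
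two settings. Several recent papers reach first order in $W_2$. Pedrotti and Whalley \cite{PW} do
so for strongly convex potentials with Lipschitz gradient. Xin and Zhang \cite{XZ} treat strongly
convex composite potentials by means of a proximal map. First-order bounds with stochastic
gradients are given in \cite{PaW} and, for a tamed non-convex scheme, in \cite{ZC}. In all of
these works the bias bound is a fixed power of the stepsize.

\subsection{High-Accuracy Algorithms}
Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR1,CCDR2} obtain polylogarithmic complexity from
exact or stochastic gradients, by running a rejection loop inside the proximal sampler. They
assume a globally H\"older gradient with exponent in $[0,1]$. This allows jumps but excludes
superlinear growth. Liu and Chewi \cite{LC} treat composite potentials, given a restricted
Gaussian oracle for one of the two terms. When the gradient is Lipschitz, the dimension
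dependence in \cite{CCDR1,LC} is better than ours.

\subsection{Origin of the Tools}
Choosing the sign of the noise from the gradient is the idea of the Barker proposal \cite{LZ},
whose unadjusted form is studied for non-Lipschitz drifts in \cite{ILNVZ}. Rotation relative to a
Gaussian reference measure is used in the Boomerang sampler \cite{BGKR}, and exponential flight
times are used in \cite{BS}. The cancellation in \eqref{eq:cancel} below is the mechanism by
which velocity-jump processes preserve Gibbs measures \cite{MRZ,BGKR}, also under subsampling
\cite{BFR}, and we claim no novelty for it. Our contribution in Theorem~\ref{thm:main} is the
non-asymptotic analysis of the tamed chain. It has two parts: a dimension-free entropy
contraction, and a bound on the taming defect for discontinuous superlinear drifts.

The contraction starts from an inequality for the heat flow proved in \cite{CCSW,KO}. For
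Theorem~\ref{thm:tula} we combine the variational approach of \cite{DMM} with the Moreau-envelope
argument of Davis and Drusvyatskiy \cite{DD}, carried out in Wasserstein space.

\section{Notation}
The standard Gaussian measure on $\R^d$ is $\gamma$. For a random vector $X$ we write $\Law(X)$
for its law and $\|X\|_q=(\E|X|^q)^{1/q}$. Relative entropy is $H(\cdot|\cdot)$, and $W_2$ is the
quadratic Wasserstein distance on the set $\mathcal P_2$ of laws with finite second moment. A
Markov kernel $P$ acts on functions by $Pf$ and on measures by $\rho P$. We put
$a_+=\max\{a,0\}$. The point $\theta^\star$ is a global minimiser of $u$, and $\widetilde\cO$
hides logarithmic factors.

\section{The Algorithm}
Fix a measurable selection $h\in\partial u$ and i.i.d.\ vectors $\xi_n\sim\gamma$ independent of
$\theta_0$. The scheme of \cite{LMS} is
\begin{equation}\label{eq:tula}
 \textbf{(SG-TULA):}\quad
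 \theta_{n+1}=\theta_n-\lambda h_\lambda(\theta_n)+\sqrt{2\lambda/\beta}\,\xi_{n+1},\qquad
 h_\lambda(x)=\frac{h(x)-\mu x}{1+\sqrt\lambda\,|h(x)-\mu x|}+\mu x .
\end{equation}
This is the version SG-TULAu. In SG-TULAc the formula for $h_\lambda$ is applied to each
coordinate separately.

For the sign-tamed version, set
\[
 \omega=\tfrac12\sqrt{\lambda\mu},\qquad g(x)=h(x)-\tfrac\mu4x,\qquad
 \chi(a)=\max\{-\tfrac12,\min\{a,\tfrac12\}\}.
\]
Given the past and $\xi_{n+1}$, draw a sign $S_{n+1}$ with
\[
 \mathbb P(S_{n+1}=\pm1)=\tfrac12\Bigl[1\mp\chi\bigl(\sqrt{\lambda\beta}\,
 \ip{\xi_{n+1}}{g(\theta_n)}\bigr)\Bigr].
\]
Then draw an independent exponential variable $E_{n+1}$ of mean one, and put
\begin{equation}\label{eq:sign}
 \textbf{(SG-TULAs):}\quad
 \theta_{n+1}=\cos(\omega E_{n+1})\,\theta_n
 +\frac{2\sin(\omega E_{n+1})}{\sqrt{\beta\mu}}\,S_{n+1}\xi_{n+1}.
\end{equation}
Like \eqref{eq:tula}, this scheme needs only $\lambda$, $\beta$, $\mu$ and one evaluation of $h$.

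Since $\chi$ is odd, the law of $S_{n+1}\xi_{n+1}$ given $\theta_n=x$ is
$(1-\chi(\sqrt{\lambda\beta}\ip{v}{g(x)}))\gamma(dv)$. By Gaussian integration by parts its mean
is
\begin{equation}\label{eq:mean}
 -\sqrt{\lambda\beta}\,\tau(x)g(x),\qquad
 \tau(x)=\mathbb P\bigl(\sqrt{\lambda\beta}\,|\ip{\xi_1}{g(x)}|<\tfrac12\bigr)\in(0,1].
\end{equation}
For real $c$ we have $\E\cos(cE_1)=1/(1+c^2)$ and $\E\sin(cE_1)=c/(1+c^2)$. Therefore
\[
 \E[\theta_{n+1}-\theta_n\mid\theta_n=x]
 =-\frac{\lambda}{1+\lambda\mu/4}\Bigl(\tau(x)g(x)+\frac\mu4x\Bigr),
\]
and the last term of \eqref{eq:sign} has second-moment matrix
$2\lambda\beta^{-1}(1+\lambda\mu)^{-1}\mathrm I_d$. So \eqref{eq:sign} is a tamed discretisation
of the same Langevin diffusion as \eqref{eq:tula}, with taming factor $\tau$.

\section{Assumptions \& Consequences}
Assumptions A1--A3 and A5 are those of \cite{LMS}, and are imposed on every subgradient
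selection. Assumption A4 is weaker than the moment of order $2p$ required there.

\begin{assumption}[A1] For some $L\ge0$, the function $u+\frac L2|\cdot|^2$ is convex.
\end{assumption}
\begin{assumption}[A2] For some $\mu>0$ and $R\ge0$, we have
$\ip{h(x)-h(y)}{x-y}\ge\mu|x-y|^2$ whenever $|x-y|\ge R$.
\end{assumption}
\begin{assumption}[A3] For some $m,K>0$ and $p\ge1$, we have $|h(x)|\le m+K|x|^p$ on $\R^d$.
\end{assumption}
\begin{assumption}[A4] $\E|\theta_0|^2<\infty$.
\end{assumption}
\begin{assumption}[A5, for SG-TULAc only] For some $b_c>0$ and with $\mu$ as in A2, we have
$x^{(i)}h^{(i)}(x)\ge\frac\mu2|x^{(i)}|^2-b_c$ for all $x$ and $i$.
\end{assumption}

\begin{remark}\label{rem:basic}
By A1, $u$ is locally Lipschitz and
\begin{equation}\label{eq:subgrad}
 u(y)\ge u(x)+\ip{h(x)}{y-x}-\tfrac L2|y-x|^2 .
\end{equation}
Hence, along a $C^1$ curve $x_t$, the derivative of $u(x_t)$ equals $\ip{h(x_t)}{\dot x_t}$
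wherever it exists, which is for almost every $t$. Taking $y=0$ in A2, and using A1 when $|x|<R$,
gives as in \cite[Remark 2]{LMS}
\begin{equation}\label{eq:diss}
 \ip{x}{h(x)}\ge\tfrac\mu2|x|^2-b,\qquad b=\max\{m^2/(2\mu),\ mR+(L+\mu/2)R^2\}.
\end{equation}
Integration by parts gives $\int\ip{x}{h(x)}\,d\pi_\beta=d/\beta$. Moreover $u$ increases along
rays once $|x|^2>2b/\mu$. It follows that
\[
 \int|x|^2\,d\pi_\beta\le r_0^2\quad\text{and}\quad|\theta^\star|\le r_0,
 \qquad\text{where } r_0^2=8(b+d/\beta)/\mu .
\]
\end{remark}

\begin{proposition}\label{prop:lsi}
Under A1 and A2, every locally Lipschitz $f$ with $\int f^2d\pi_\beta=1$ satisfies
\begin{equation}\label{eq:lsi}
 \int f^2\log f^2\,d\pi_\beta\le\frac2{\alpha\beta}\int|\nabla f|^2\,d\pi_\beta
\end{equation}
with $\alpha=\mu e^{-\beta(L+\mu)R^2/2}$.
\end{proposition}
This follows by comparison with a strongly convex potential at bounded distance. Such comparisons
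are known, see \cite{LMS,UFI}, and a short proof is given in Appendix~\ref{pf:lsi}. From now on,
$\alpha$ is \emph{any} number in $(0,\mu/4]$ for which \eqref{eq:lsi} holds.

\section{Main Results}
For $T\ge1$ define
\[
 R_T=16\sqrt{\frac{d+\beta b+T}{\beta\mu}},\qquad
 M_T=\Bigl(m+KR_T^p+\frac\mu4R_T\Bigr)^2+\frac{\mu(\mu+4L)}{16}R_T^2,\qquad
 \lambda_\star=\frac1{16\beta M_1}.
\]
The level $T$ appears only in the analysis. Put also
\begin{gather*}
 C_H=\frac{8\beta M_{p+1}}\mu+\frac d2\log\frac{64}{\lambda\mu},\qquad
 C_D^2=\frac{4C_H}{\alpha\beta}+8\,\E|\theta_0|^2,\\
 C_E=\frac{\sqrt2\,(3p+3)^{3(p+1)/2}}{\alpha\mu\sqrt{\beta\lambda_\star^3}}+2r_0e^{(p+1)/4}.
\end{gather*}

\begin{theorem}\label{thm:main}
Assume A1--A4, and let $0<\lambda<1/(4\mu)$ and $n\ge1$. The iterates of SG-TULAs satisfy
\begin{equation}\label{eq:main}
 W_2(\pi_\beta,\Law(\theta_n))\le
 C_E\exp\Bigl(-\tfrac14(\lambda_\star/\lambda)^{1/(p+1)}\Bigr)+C_De^{-\alpha\lambda n/5}.
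\end{equation}
More precisely, for every $T$ such that
\begin{equation}\label{eq:step}
 T\ge p+1\quad\text{and}\quad16\lambda\beta TM_T\le1,
\end{equation}
we have
\begin{equation}\label{eq:mainT}
 W_2(\pi_\beta,\Law(\theta_n))\le
 \frac{\sqrt2\,e^{-T/2}}{\alpha\mu\sqrt{\beta\lambda^3}}+C_De^{-\alpha\lambda n/5}.
\end{equation}
If \eqref{eq:step} holds and $|\theta_0|\le r_0$ almost surely, then also
\begin{equation}\label{eq:mainH}
 H(\Law(\theta_n)|\pi_\beta)\le\frac{e^{-T}}{\alpha\mu^2\lambda^3}
 +C_He^{-4\alpha\lambda(n-1)/5}.
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{pf:main}.\end{proof}

\begin{corollary}\label{cor:cx}
Assume A1--A4 and let $\epsilon\in(0,1/2]$. Let $T\ge p+1$ be the least number with
$e^T\ge8(16\beta TM_T)^3/(\alpha^2\mu^2\beta\epsilon^2)$, and take
\[
 \lambda=\frac1{16\beta TM_T},\qquad
 N\ge\max\Bigl\{1,\ \frac5{\alpha\lambda}\log\frac{2C_D}\epsilon\Bigr\}.
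\]
Then SG-TULAs satisfies $W_2(\pi_\beta,\Law(\theta_N))\le\epsilon$. For fixed
$m,K,L,\mu,R,p$, this takes $\widetilde\cO(\alpha^{-1}\beta(1+d/\beta)^p)$ steps. If $\beta$ is
also fixed and $\E|\theta_0|^2$ is polynomial in $d$, it takes
$\cO\bigl((d+\log(1/\epsilon))^p\log^2(d/\epsilon)\bigr)$ steps.
\end{corollary}
\begin{proof}
Each term of \eqref{eq:mainT} is at most $\epsilon/2$. Since $M_T=\cO((1+(d+T)/\beta)^p)$, the
level $T$ is logarithmic in the parameters. For the last claim use Proposition~\ref{prop:lsi}.
\end{proof}

The entropy bound also controls the excess risk.
\begin{corollary}\label{cor:risk}
Under the hypotheses of \eqref{eq:mainH},
\[
 \E u(\theta_n)-u(\theta^\star)\le
 \frac2\beta\Bigl(\frac{e^{-T}}{\alpha\mu^2\lambda^3}+C_He^{-4\alpha\lambda(n-1)/5}\Bigr)
 +\int\bigl(u-u(\theta^\star)\bigr)\,d\pi_{\beta/2}.
\]
\end{corollary}
\begin{proof}
Let $f=\beta(u-u(\theta^\star))/2$. The variational formula for entropy gives
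$\E f(\theta_n)\le H(\Law(\theta_n)|\pi_\beta)+\log\int e^fd\pi_\beta$. By Jensen's inequality,
$\int e^fd\pi_\beta=(\int e^{-f}d\pi_{\beta/2})^{-1}\le\exp\int f\,d\pi_{\beta/2}$.
\end{proof}
The last integral is the temperature gap estimated in \cite{LMS}, taken at $\beta/2$.

\begin{theorem}\label{thm:batch}
Let $u=\sum_jc_ju_j$ be a finite convex combination of potentials that satisfy A1--A3 with common
constants, and let $h_j\in\partial u_j$ be measurable selections. At each step of SG-TULAs,
replace $h$ by $h_J$, where $J$ is drawn independently with $\mathbb P(J=j)=c_j$. Then
Theorem~\ref{thm:main} and its corollaries hold with the same constants.
\end{theorem}
\begin{proof} See Appendix~\ref{pf:batch}.\end{proof}
Mini-batches of any size are covered by letting $j$ index the batches.

For the original algorithm, let $b_\star=b+1$ in the case of SG-TULAu and $b_\star=b+d(b_c+1)$ in
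the case of SG-TULAc. Set
\begin{gather*}
 r_\star^2=\frac8\mu\Bigl(b_\star+\frac{d+4p}\beta\Bigr),\qquad
 B=m+Kr_\star^p+2\mu r_\star,\qquad L_\mu=L+\mu,\\
 C_1^2=\frac{L_\mu+\alpha}{\alpha^2}\Bigl(2B^2+\frac{B^4}\mu\Bigr),\qquad
 C_2^2=4\Bigl(1+\frac{L_\mu}\alpha\Bigr)r_\star^2+8\,\E|\theta_0|^2 .
\end{gather*}

\begin{theorem}\label{thm:tula}
Assume A1--A4, and also A5 in the case of SG-TULAc. Let $0<\lambda<1/(4\mu)$.
\begin{enumerate}
\item[(i)] For all $n\ge0$, the iterates of SG-TULAu and of SG-TULAc satisfy
\[
 W_2(\pi_\beta,\Law(\theta_n))\le C_1\lambda^{1/2}+C_2e^{-\alpha\lambda n/8}.
\]
\item[(ii)] For $u(x)=\frac12|x|^2+\frac12|x^{(1)}|^2$ and $\mu=\beta=1$, both versions satisfy
\[
 \liminf_{n\to\infty}W_2(\pi_\beta,\Law(\theta_n))\ge\lambda^{1/2}/30 .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{pf:tula} for (i) and Section~\ref{sec:gauss} for (ii).\end{proof}

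\section{Proof Strategy}
\begin{enumerate}
\item After rescaling, a step of SG-TULAs rotates a position--velocity pair through an
exponential angle. Without clipping, the density of the target after one step is the integral of
an exact derivative along the circle. This identity uses only first derivatives of $u$.
\item Clipping increases that density only where the directional derivative is large and
positive. Semi-convexity bounds this derivative from above by its value at the end of the arc,
up to a small error. That value is a one-dimensional Gaussian, so the excess is of order $e^{-T}$
and no extra factor of $d$ enters the stepsize (Lemma~\ref{lem:inv}).
\item Because $|\chi|\le\frac12$, half of the transition kernel is a mixture of Gaussian channels
that do not involve $u$. This half contracts relative entropy at a rate of order $\alpha\lambda$
(Lemma~\ref{lem:contr}).
\item Exponential moments control the region where Step 2 does not apply (Lemmas~\ref{lem:mom}
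and \ref{lem:psi}). This closes a recursion for the relative entropy. A stopping argument then
covers all square-integrable initial laws (Lemma~\ref{lem:loc}).
\item For SG-TULA we track the Moreau envelope of the relative entropy in $W_2$. It contracts at
every step, up to a telescoping term and an error $\cO(\lambda^2)$ (Lemmas~\ref{lem:moreau} and
\ref{lem:one}). No Gr\"onwall estimate over a mixing time is needed, which removes the factor
exponential in $L/\alpha$.
\end{enumerate}

\section{Examples}
\subsection{A Gaussian Target}\label{sec:gauss}
We prove Theorem~\ref{thm:tula}(ii). The potential satisfies A1--A3 and A5 with $\mu=1$. For both
versions, the first coordinate of $h_\lambda$ is $2t-\sqrt\lambda\,t|t|/(1+\sqrt\lambda|t|)$ with
$t=x^{(1)}$. Let $X_n=\theta_n^{(1)}$ and $s_n=\E X_n^2$, which is bounded by
Lemma~\ref{lem:momT}. Expanding the square and dropping the term in $\lambda^2$ gives
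\[
 s_{n+1}\ge(1-4\lambda)s_n+2\lambda+2\lambda^{3/2}\,\E\frac{|X_n|^3}{1+\sqrt\lambda|X_n|}.
\]
As $\lambda<1/4$, this first yields $\liminf s_n\ge\frac12$. Next,
$|t|^3/(1+\sqrt\lambda|t|)\ge\frac25(t^2-\frac14)$ for all $t$, as one sees by treating
$|t|\ge\frac12$ and $|t|<\frac12$ separately. So the last expectation has lower limit at least
$\frac1{10}$, and the recursion gives $\liminf s_n\ge\frac12+\frac{\sqrt\lambda}{20}$. Under
$\pi_\beta$ the first coordinate has second moment $\frac12$. Therefore
\[
 \liminf_{n\to\infty}W_2(\pi_\beta,\Law(\theta_n))\ge
 \sqrt{\tfrac12+\tfrac{\sqrt\lambda}{20}}-\sqrt{\tfrac12}\ge\frac{\sqrt\lambda}{30}.
\]

\subsection{Sparse Phase Retrieval}
The quartic phase-retrieval loss with an $\ell_1$ penalty is shown in \cite[Section 8.2]{LMS} to
satisfy A1--A3 with $p=3$, with high probability over sufficiently many Gaussian measurements. On
any such instance, SG-TULAs has bias $\cO(\exp(-c\lambda^{-1/4}))$ and reaches accuracy
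$\epsilon$ in $\cO(\log^5(1/\epsilon))$ steps. For SG-TULA, Theorem~\ref{thm:tula} gives
$\cO(\epsilon^{-2}\log(1/\epsilon))$ steps.

\appendix
\section{Technical Prerequisites}
Throughout the appendices, A1--A3 hold and $0<\lambda<1/(4\mu)$, so that $\omega<1/4$. Statements
about SG-TULAc also assume A5.

\subsection{Quoted Results}
We freely use Kantorovich duality and three standard properties of relative entropy: joint
convexity, data processing and the variational formula. We also need the following facts.
\begin{enumerate}
\item[(F1)] \cite[Theorem 1.6]{KO}; see also \cite{CCSW}. Suppose that $\nu$ satisfies
\eqref{eq:lsi} with $2/c$ in place of $2/(\alpha\beta)$. Let $\gamma_t=N(0,t\mathrm I_d)$. Then
$H(\rho*\gamma_t|\nu*\gamma_t)\le H(\rho|\nu)/(1+ct)$ for every law $\rho$.
\item[(F2)] \cite{OV,BGL}. Inequality \eqref{eq:lsi} implies
$W_2^2(\rho,\pi_\beta)\le\frac2{\alpha\beta}H(\rho|\pi_\beta)$.
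\item[(F3)] \cite[Theorem 2.1]{BGL}. Let $f$ be bounded and continuous, and put
$f^\square(x)=\inf_y\{f(y)+\frac12|x-y|^2\}$. Inequality \eqref{eq:lsi} implies
$\|e^{f^\square}\|_{L^{c+\alpha\beta}(\pi_\beta)}\le\|e^f\|_{L^c(\pi_\beta)}$ for all $c>0$.
\item[(F4)] \cite[Lemma 5]{DMM}. Write $\mathcal H(\nu)=\int\nu\log\nu\,dx$. If
$\rho,\nu\in\mathcal P_2$, $\mathcal H(\nu)<\infty$ and $t>0$, then
$W_2^2(\rho*\gamma_{2t},\nu)\le W_2^2(\rho,\nu)+2t(\mathcal H(\nu)-\mathcal H(\rho*\gamma_{2t}))$.
\item[(F5)] The lopsided minimax theorem \cite[Section 6.2]{AE}. Let a real function on a product
of convex sets be convex and lower semicontinuous in the first variable and concave in the
second. Suppose that its sublevel sets in the first variable are compact for one value of the
second. Then the infimum over the first variable commutes with the supremum over the second.
\end{enumerate}

\subsection{Rescaling}
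For SG-TULAs we use the variable $z=\frac12\sqrt{\beta\mu}\,x$. Let $Z_n$ be the rescaled
iterates and $\bar\pi$ the rescaled target. Then $\bar\pi\propto e^{-\Phi}\gamma$, where
\[
 \Phi(z)=\beta u(x)-\tfrac12|z|^2,\qquad G(z)=2\sqrt{\beta/\mu}\;g(x)\in\partial\Phi(z).
\]
Put $\ell=1+4L/\mu$ and $\Gamma(t)=t+2\sqrt{\beta/\mu}\,\bigl(m+K(2t/\sqrt{\beta\mu})^p\bigr)$.
Then \eqref{eq:subgrad}, \eqref{eq:diss} and A3 give
\begin{gather}
 \Phi(y)\ge\Phi(z)+\ip{G(z)}{y-z}-\tfrac\ell2|y-z|^2,\label{eq:semi}\\
 \ip{z}{G(z)}\ge|z|^2-\beta b,\qquad|G(z)|\le\Gamma(|z|).\label{eq:G}
\end{gather}
The function $\Gamma$ is increasing, $\Gamma(t)\ge t$, and $\Gamma(ct)\le c^p\Gamma(t)$ for
$c\ge1$. Since $\omega G(z)=\sqrt{\lambda\beta}\,g(x)$, the kernel of $(Z_n)$ is
\begin{equation}\label{eq:kernel}
 P=\int_0^\infty e^{-s}P_s\,ds,\qquad
 P_sf(z)=\int f(z\cos\omega s+v\sin\omega s)\bigl(1-\chi(\omega\ip{v}{G(z)})\bigr)\gamma(dv).
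\end{equation}
For a level $T\ge p+1\ge2$ we write
\[
 D=d+\beta b+T,\qquad r=4\sqrt D,\qquad
 \Theta=\Gamma(2r)^2+4\ell r^2=\frac{4\beta M_T}\mu,\qquad \cV(z)=e^{T|z|^2/(4D)}.
\]
The second condition in \eqref{eq:step} then reads
\begin{equation}\label{eq:step2}
 \omega^2\Theta\le\frac1{16T}.
\end{equation}
By \eqref{eq:G}, $\Phi$ increases along rays outside the ball $\{|z|^2\le\beta b\}$, so it
attains its minimum in that ball. We set $\Psi=\Phi-\min\Phi+\log\frac32$.

\section{Moment Estimates}
The first two lemmas concern SG-TULAs and do not require \eqref{eq:step2}.

\begin{lemma}\label{lem:mom}
Let $\kappa=\omega^2/(1+4\omega^2)$, so that $\kappa\ge\frac45\omega^2=\lambda\mu/5$.
\begin{enumerate}
\item[(i)] $\E[|Z_1|^2\mid Z_0=z]\le(1-2\kappa)|z|^2+2\kappa(d+\beta b)$.
\item[(ii)] If $T\ge p+1$ and $|Z_0|^2\le8D$, then $\E\cV(Z_1)\le\frac32e^{5T/2}$ and
$\sup_n\E\cV(Z_n)\le3\omega^{-2}e^{5T/2}$.
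\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:psi}
(i) Let $T\ge p+1$. Then $\Psi(y)\le\Theta$ for $|y|\le r$, and
$\Psi(y)\le\Theta e^{-4T}\cV(y)$ for $|y|\ge r$.
(ii) If $|z|^2\le2(d+\beta b)$, then $H(\delta_zP|\bar\pi)\le C_H$.
\end{lemma}

\begin{lemma}\label{lem:momT}
For both versions of SG-TULA and $q\in\{2,4p\}$,
\[
 \|\theta_{n+1}\|_q^2\le(1-\lambda\mu/2)\|\theta_n\|_q^2+\lambda\mu r_\star^2/4 .
\]
If $|\theta_0|\le r_\star$ and $U_n=\E u(\theta_n)-u(\theta^\star)$, then for all $n$
\[
 \|\theta_n\|_{4p}\le r_\star,\qquad\|h_\lambda(\theta_n)\|_2\le B,\qquad
 \|(h-h_\lambda)(\theta_n)\|_2^2\le\lambda B^4,\qquad0\le U_n\le2B^2/\mu .
\]
\end{lemma}

\begin{lemma}\label{lem:loc}
Let $(X_n)$ be a Markov chain with kernel $Q$. Suppose that
$\E[|X_1|^2\mid X_0=x]\le(1-2c)|x|^2+c\bar r^2$ for all $x$, where $c\in(0,\frac12]$ and
$\bar r\ge r_0$. Then
\[
 W_2^2(\Law(X_n),\pi_\beta)\le\sup_{|x|\le\bar r,\ k\ge n/2}W_2^2(\delta_xQ^k,\pi_\beta)
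 +4(1-c)^{\lfloor n/2\rfloor}\E|X_0|^2 .
\]
\end{lemma}

\section{Contraction Estimates}
\begin{lemma}\label{lem:contr}
For every law $\rho$,
\[
 \int_0^\infty e^{-s}H(\rho P_s|\bar\pi P_s)\,ds\le
 \bigl(1-\tfrac45\alpha\lambda\bigr)H(\rho|\bar\pi).
\]
\end{lemma}

For SG-TULA we work in the original variable. Put $F(\nu)=\beta^{-1}H(\nu|\pi_\beta)$ and
\[
 \cM(\rho)=\inf_{\nu:\,F(\nu)<\infty}\Bigl\{W_2^2(\rho,\nu)+\frac2{L_\mu}F(\nu)\Bigr\}.
\]
\begin{lemma}\label{lem:moreau}
For every $\rho\in\mathcal P_2$,
\[
 W_2^2(\rho,\pi_\beta)\le\Bigl(1+\frac{L_\mu}\alpha\Bigr)\cM(\rho),\qquad
 \cM(\rho)\le\frac2{L_\mu+\alpha}F(\rho).
\]
\end{lemma}

\section{Discretisation Error Estimates}
\begin{lemma}\label{lem:inv}
The measure $\bar\pi P_s$ has a density $k_s\le e^\Psi$ with respect to $\bar\pi$. If
\eqref{eq:step} holds, then
\[
 \int_0^Te^{-s}k_s(y)\,ds\le1+e^{-T}\qquad\text{for all }|y|\le r .
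\]
\end{lemma}

\begin{lemma}\label{lem:one}
Let $\rho_n$ be the law of the $n$-th iterate of either version of SG-TULA, with
$|\theta_0|\le r_\star$. Then
\[
 \bigl(1+\lambda(L_\mu+\alpha)\bigr)\cM(\rho_{n+1})\le(1+\lambda L_\mu)\cM(\rho_n)
 +2\lambda(U_{n+1}-U_n)+\lambda^2(B^2+B^4/\mu).
\]
\end{lemma}

\section{Postponed Proofs}
\subsection{Proof of Proposition \ref{prop:lsi}}\label{pf:lsi}
Let $\tilde u(x)=u(x)-\frac\mu2|x|^2$ and $\tilde h(x)=h(x)-\mu x$. For $t\in(0,1]$, A1 and A2
give
\[
 \ip{\tilde h(x+t(y-x))-\tilde h(x)}{y-x}\ge-(L+\mu)\,t|y-x|^2\,\mathbf 1_{\{t|y-x|<R\}}.
\]
Integrating in $t$, we get $\tilde u(y)\ge\tilde u(x)+\ip{\tilde h(x)}{y-x}-(L+\mu)R^2/2$. Hence
the convex function $\hat u(y)=\sup_x\{\tilde u(x)+\ip{\tilde h(x)}{y-x}\}$ satisfies
$\tilde u\le\hat u\le\tilde u+(L+\mu)R^2/2$. The potential $\beta(\hat u+\frac\mu2|\cdot|^2)$ is
$\beta\mu$-strongly convex, so its Gibbs measure satisfies \eqref{eq:lsi} with $\alpha=\mu$
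\cite{BL}. A perturbation of the potential with oscillation $c$ multiplies the constant by at
most $e^c$ \cite{HS}. Here $c\le\beta(L+\mu)R^2/2$. \qed

\subsection{Proof of Lemma \ref{lem:mom}}
(i) Write $Z_1=z\cos\omega E_1+V\sin\omega E_1$ with $V=S_1\xi_1$. Then $\E|V|^2=d$, and
$\E V=-\omega\tau G(z)$ by \eqref{eq:mean}. Since $\E\sin^2\omega E_1=2\kappa$ and
$\omega\,\E\sin2\omega E_1=2\kappa$,
\[
 \E|Z_1|^2=|z|^2+2\kappa\bigl(d-|z|^2-\tau\ip{z}{G(z)}\bigr).
\]
By \eqref{eq:G}, $-\tau\ip{z}{G(z)}\le\beta b$.

(ii) Let $\delta=T/(4D)\le\frac14$, $\mathsf c=\cos\omega s$ and $\mathsf s=\sin\omega s$.
Completing the square in \eqref{eq:kernel} gives
\[
 P_s\cV(z)=(1-2\delta\mathsf s^2)^{-d/2}
 \exp\Bigl(\frac{\delta\mathsf c^2|z|^2}{1-2\delta\mathsf s^2}\Bigr)\,I_s,\qquad
 I_s=1-\E\chi(\omega\ip{\tilde V}{G(z)}),
\]
where $\tilde V$ is Gaussian with mean $2\delta\mathsf c\mathsf s\,z/(1-2\delta\mathsf s^2)$. We
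have $-\log(1-2\delta\mathsf s^2)\le4\delta\mathsf s^2$ and
$\mathsf c^2/(1-2\delta\mathsf s^2)\le1-\mathsf s^2/2$. Thus
\[
 P_s\cV(z)\le\cV(z)\exp\bigl(\delta\mathsf s^2(2d-|z|^2/2)\bigr)\,I_s,\qquad I_s\le\tfrac32 .
\]
If $|z|^2\le8D$, the right-hand side is at most $\frac32e^{2T}e^{T/2}$. This proves the first
claim.

Now let $|z|^2>8D$. The exponential factor is at most $e^{-T\mathsf s^2/2}\le1-\mathsf s^2/2$.
Moreover $\ip{z}{G(z)}\ge0$. So for $\omega s\le\pi/2$ the Gaussian variable
$\ip{\tilde V}{G(z)}$ has non-negative mean, and $I_s\le1$ because $\chi$ is odd and
non-decreasing. Integrating in $s$,
\[
 \frac{P\cV(z)}{\cV(z)}\le1-\kappa+\tfrac12e^{-\pi/(2\omega)}\le1-\frac{\omega^2}2 .
\]
The last step uses $e^{-t}\le4/(et)^2$, which gives $e^{-\pi/(2\omega)}\le\omega^2/4$. Hence
$P\cV\le(1-\omega^2/2)\cV+\frac32e^{5T/2}$ everywhere. Since $\cV(Z_0)\le e^{2T}$, the second
claim follows by induction. \qed

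\subsection{Proof of Lemma \ref{lem:psi}}
(i) Let $t=\max\{1,|y|/r\}$. Both $y$ and a minimiser of $\Phi$ lie in the ball of radius $tr$.
Therefore
\[
 \Phi(y)-\min\Phi\le2tr\,\Gamma(tr)\le t^{p+1}\,2r\,\Gamma(r)\le t^{p+1}\Gamma(2r)^2 .
\]
As $\log\frac32\le4\ell r^2$, we get $\Psi(y)\le t^{p+1}\Theta$. For $|y|\ge r$ we have
$t^{p+1}\le e^{(p+1)(t^2-1)/2}\le e^{4T(t^2-1)}=e^{-4T}\cV(y)$.

(ii) Suppose $\sin\omega s\ne0$. At $y=z\cos\omega s+v\sin\omega s$, the density of $\delta_zP_s$
with respect to $\gamma$ is at most $\frac32|\sin\omega s|^{-d}e^{(|y|^2-|v|^2)/2}$. Here
$|y|^2-|v|^2\le|z|^2$. Also $d\gamma/d\bar\pi\le e^{\Phi-\min\Phi}$. By convexity of the entropy,
with $Z_0=z$,
\[
 H(\delta_zP|\bar\pi)\le\E\Psi(Z_1)+\tfrac12|z|^2+d\,\E\bigl[-\log|\sin\omega E_1|\bigr].
\]
The density of $\omega E_1$ modulo $\pi$ is at most $\omega^{-1}(1-e^{-4\pi})^{-1}$. The set
$\{\sin\le t\}\cap[0,\pi]$ has length at most $\pi t$. Hence
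$\mathbb P(|\sin\omega E_1|\le t)\le4t/\omega$, and
\[
 \E\bigl[-\log|\sin\omega E_1|\bigr]\le\int_0^\infty\min\{1,4e^{-t}/\omega\}\,dt=1+\log(4/\omega).
\]
Now take the level $T=p+1$. Part (i) and Lemma~\ref{lem:mom}(ii) give
$\E\Psi(Z_1)\le\Theta(1+\frac32e^{-3T/2})\le\frac32\Theta$. Also
$\frac12|z|^2+d\le2D\le\frac12\Theta$. The total is at most $2\Theta+d\log(4/\omega)=C_H$. \qed

\subsection{Proof of Lemma \ref{lem:momT}}
For SG-TULAu, $h_\lambda(x)$ is a convex combination of $h(x)$ and $\mu x$, so it satisfies
\eqref{eq:diss}. Also $|h_\lambda(x)|^2\le2\mu^2|x|^2+2/\lambda$. For SG-TULAc the same two
statements hold in each coordinate, with $b_c$ in place of $b$. As in \cite{LMS}, the restriction
$\lambda\mu<\frac14$ then gives
\[
 |x-\lambda h_\lambda(x)|^2\le(1-\lambda\mu/2)|x|^2+2\lambda b_\star .
\]
Let $X\in L^q$ be independent of $\xi\sim\gamma$, and put $f(t)=\E|X+\sqrt t\,\xi|^q$. The heat
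equation and H\"older's inequality give $f'\le\frac q2(d+q-2)f^{1-2/q}$. Hence
$\|X+\sqrt t\,\xi\|_q^2\le\|X\|_q^2+t(d+q-2)$. Taking $t=2\lambda/\beta$ and using Minkowski's
inequality in $L^{q/2}$ proves the recursion.

If $|\theta_0|\le r_\star$, induction gives $\|\theta_n\|_{4p}\le r_\star$. For both versions,
\[
 |h_\lambda(x)|\le|h(x)|+2\mu|x|,\qquad|h(x)-h_\lambda(x)|\le\sqrt\lambda\,|h(x)-\mu x|^2,
\]
and the next two bounds follow from A3. Finally,
$u(x)-u(\theta^\star)\le|x-\theta^\star|(m+K|x|^p+K|\theta^\star|^p)$ and
$|\theta^\star|\le r_\star$. By the Cauchy--Schwarz inequality,
$U_n\le4r_\star B\le2B^2/\mu$. \qed

\subsection{Proof of Lemma \ref{lem:loc}}
Let $j=\lfloor n/2\rfloor$ and $\sigma=\inf\{i\ge0:|X_i|\le\bar r\}$. The Markov property at
$\sigma\wedge j$ and the convexity of $W_2^2$ give
\[
 W_2^2(\Law(X_n),\pi_\beta)\le
 \E\,W_2^2\bigl(\delta_{X_{\sigma\wedge j}}Q^{n-\sigma\wedge j},\pi_\beta\bigr).
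\]
On $\{\sigma\le j\}$ the integrand is bounded by the supremum in the statement. If $|x|>\bar r$,
the second moment of $\delta_xQ^k$ is at most $|x|^2$ for every $k$. So on $\{\sigma>j\}$ the
integrand is at most $(|X_j|+r_0)^2\le4|X_j|^2$. Outside the ball the drift condition gives
\[
 \E\bigl[|X_{i+1}|^2\mathbf 1_{\{\sigma>i+1\}}\bigr]\le
 (1-c)\,\E\bigl[|X_i|^2\mathbf 1_{\{\sigma>i\}}\bigr].
\]
Iterating this $j$ times completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:contr}}
In \eqref{eq:kernel}, split the weight as $1-\chi=\frac12\cdot1+\frac12(1-2\chi)$. Since
$|\chi|\le\frac12$ and $\chi$ is odd, both $1$ and $1-2\chi(\omega\ip{v}{G(z)})$ are probability
densities with respect to $\gamma(dv)$. Thus $P_s=\frac12Q_s+\frac12\tilde Q_s$ for Markov kernels
$Q_s$ and $\tilde Q_s$, where $Q_s(z,\cdot)$ is the law of $z\cos\omega s+\xi\sin\omega s$ with
$\xi\sim\gamma$.

Suppose $\cos\omega s\ne0$. Up to an invertible scaling of the output, $Q_s$ is convolution with
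$\gamma_t$ for $t=\tan^2\omega s$. The measure $\bar\pi$ satisfies the hypothesis of (F1) with
$c=4\alpha/\mu\le1$. Therefore
\[
 H(\rho Q_s|\bar\pi Q_s)\le\frac{H(\rho|\bar\pi)}{1+c\tan^2\omega s}
 \le(1-c\sin^2\omega s)H(\rho|\bar\pi).
\]
By joint convexity, and data processing for $\tilde Q_s$,
\[
 H(\rho P_s|\bar\pi P_s)\le\bigl(1-\tfrac c2\sin^2\omega s\bigr)H(\rho|\bar\pi).
\]
Integration against $e^{-s}ds$ produces the factor $1-c\kappa$, and
$c\kappa\ge\frac45\alpha\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:moreau}}
For any $\nu$ with $F(\nu)<\infty$, (F2) and the Cauchy--Schwarz inequality give
\[
 W_2^2(\rho,\pi_\beta)\le\Bigl(W_2(\rho,\nu)+\sqrt{2F(\nu)/\alpha}\Bigr)^2
 \le\Bigl(1+\frac{L_\mu}\alpha\Bigr)\Bigl(W_2^2(\rho,\nu)+\frac2{L_\mu}F(\nu)\Bigr).
\]
This proves the first claim. The second is the dual form of (F3). Let $c=\beta L_\mu$. By
Kantorovich duality,
\[
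 \tfrac12\cM(\rho)=\inf_\nu\sup_{f\in C_b}
 \Bigl\{\int f^\square d\rho-\int f\,d\nu+\frac1cH(\nu|\pi_\beta)\Bigr\}.
\]
The expression in braces is concave in $f$. It is convex and weakly lower semicontinuous in
$\nu$, with weakly compact sublevel sets when $f=0$. By (F5) we may take the infimum first. The
variational formula, (F3), and the variational formula again then give
\begin{align*}
 \tfrac12\cM(\rho)&=\sup_f\Bigl\{\int f^\square d\rho-\log\|e^f\|_{L^c(\pi_\beta)}\Bigr\}\\
 &\le\sup_f\Bigl\{\int f^\square d\rho-\log\|e^{f^\square}\|_{L^{c+\alpha\beta}(\pi_\beta)}\Bigr\}
 \le\frac{H(\rho|\pi_\beta)}{c+\alpha\beta}.
\end{align*}
The last expression equals $F(\rho)/(L_\mu+\alpha)$. \qed

\subsection{Proof of Lemma \ref{lem:inv}}
For $y,w\in\R^d$ and $s\in\R$ define
\begin{gather*}
 z_s=y\cos\omega s-w\sin\omega s,\qquad v_s=y\sin\omega s+w\cos\omega s,\\
 \varphi(s)=\Phi(y)-\Phi(z_s),\qquad a_s=\omega\ip{v_s}{G(z_s)}.
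\end{gather*}
The rotation $(y,w)\mapsto(z_s,v_s)$ preserves $\gamma\otimes\gamma$, and
$z_s\cos\omega s+v_s\sin\omega s=y$. Changing variables in $\int P_sf\,d\bar\pi$ shows that
$\bar\pi P_s$ has the $\bar\pi$-density
\begin{equation}\label{eq:k}
 k_s(y)=\int e^{\varphi(s)}\bigl(1-\chi(a_s)\bigr)\gamma(dw)\le e^{\Psi(y)}.
\end{equation}
Fix $|y|\le r$ and write $\varrho^2=|y|^2+|w|^2=|z_s|^2+|v_s|^2$. Since $\dot z_s=-\omega v_s$ and
$\ddot z_s=-\omega^2z_s$,
\begin{equation}\label{eq:arc}
 |z_t-z_s|\le\omega\varrho|t-s|,\qquad
 |z_t-z_s+\omega(t-s)v_s|\le\tfrac12\omega^2\varrho(t-s)^2 .
\end{equation}
We split the integral over $w$ into two regions.

\medskip\noindent\emph{The region $|w|^2\le3r^2$.} Here $\varrho\le2r$. By \eqref{eq:semi} at
$z_s$ and by \eqref{eq:arc}, for all $s$ and $t$,
\[
 \varphi(t)\le\varphi(s)+a_s(t-s)+\tfrac\Lambda2(t-s)^2,\qquad
 \Lambda=\omega^2\bigl(\varrho\Gamma(\varrho)+\ell\varrho^2\bigr)\le\omega^2\Theta\le\frac1{16T}.
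\]
The function $\varphi$ is Lipschitz, and this inequality forces $\varphi'(s)=a_s$ wherever the
derivative exists. Adding the inequalities for the pairs $(0,s)$ and $(s,0)$ gives
\begin{equation}\label{eq:oneside}
 a_s\le a_0+\Lambda s\le a_0+\tfrac1{16},\qquad0\le s\le T .
\end{equation}
We now use $1-\chi(a)\le(1-a)+(a-\frac12)_+$. The first summand gives an exact derivative:
\begin{equation}\label{eq:cancel}
 \int_0^Te^{\varphi(s)-s}(1-a_s)\,ds=1-e^{\varphi(T)-T}\le1 .
\end{equation}
For the second, let $A=a_0+\frac1{16}$. By \eqref{eq:oneside}, $a_s\le A$ and $\varphi(s)\le sA$
on $[0,T]$. Hence
\begin{equation}\label{eq:excess}
 \int_0^Te^{\varphi(s)-s}\bigl(a_s-\tfrac12\bigr)_+ds
 \le\int_0^Te^{s(A-\frac12)}\bigl(A-\tfrac12\bigr)_+ds
 \le\mathbf 1_{\{A>\frac12\}}e^{T(A-\frac12)}\le e^{8T(A-\frac12)}.
\end{equation}
The last expression equals $e^{8Ta_0-7T/2}$. Under $\gamma(dw)$, the variable
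$a_0=\omega\ip{w}{G(y)}$ is a centred Gaussian with variance at most
$\omega^2\Theta\le1/(16T)$. Thus $\int e^{8Ta_0}\gamma(dw)\le e^{2T}$. This region therefore
contributes at most $1+e^{-3T/2}$ to $\int_0^Te^{-s}k_s(y)\,ds$.

\medskip\noindent\emph{The region $|w|^2>3r^2=48D$.} Here $6\sqrt T\le\varrho$ and
$\varrho^2\le\frac43|w|^2$. From \eqref{eq:step2} and $4r^2\ge64T$ we get
\[
 \omega T\,\Gamma(r)\le\frac{\sqrt T}4\le\frac\varrho{24},\qquad\ell\omega^2T^2\le\frac1{1024}.
\]
By \eqref{eq:semi} at $y$ and by \eqref{eq:arc}, for $0\le s\le T$,
\[
 \varphi(s)\le\Gamma(r)\,\omega T\varrho+\tfrac\ell2\omega^2T^2\varrho^2
 \le\Bigl(\frac1{24}+\frac1{2048}\Bigr)\varrho^2\le\frac{|w|^2}8 .
\]
So this region contributes at most
\[
 \tfrac32\int_{|w|^2>48D}e^{|w|^2/8}\gamma(dw)\le\tfrac32e^{-6D}\int e^{|w|^2/4}\gamma(dw)
 =\tfrac32e^{-6D}2^{d/2}\le\tfrac32e^{-6T}.
\]
The lemma follows, because $T\ge2$ implies
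\begin{equation}\label{eq:slack}
 2e^{-3T/2}+\tfrac32e^{-6T}\le e^{-T}.
\end{equation}
The spare factor $2$ in \eqref{eq:slack} is used in Appendix~\ref{pf:batch}. \qed

\subsection{Proof of Lemma \ref{lem:one}}
Let $F(\nu)<\infty$. Then $\nu\in\mathcal P_2$ by (F2). Since $u$ is bounded below, both
$\int u\,d\nu$ and $\mathcal H(\nu)$ are finite, and
$F(\nu)=\int u\,d\nu+\beta^{-1}\mathcal H(\nu)+\text{const}$. The same holds for $\rho_{n+1}$,
which has a bounded density and satisfies the bounds of Lemma~\ref{lem:momT}.

Let $(X,Y)$ be an optimal coupling of $\rho_n$ and $\nu$, and let
$\rho'=\Law(X-\lambda h_\lambda(X))$. By \eqref{eq:subgrad} and Young's inequality,
\[
 2\ip{Y-X}{h_\lambda(X)}\le2\bigl(u(Y)-u(X)\bigr)+(L+\mu)|X-Y|^2+\mu^{-1}|(h-h_\lambda)(X)|^2 .
\]
Expanding $|X-\lambda h_\lambda(X)-Y|^2$ and using Lemma~\ref{lem:momT},
\[
 W_2^2(\rho',\nu)\le(1+\lambda L_\mu)W_2^2(\rho_n,\nu)
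 +2\lambda\Bigl(\int u\,d\nu-\int u\,d\rho_n\Bigr)+\lambda^2(B^2+B^4/\mu).
\]
Since $\rho_{n+1}=\rho'*\gamma_{2\lambda/\beta}$, (F4) turns this into
\[
 W_2^2(\rho_{n+1},\nu)+2\lambda F(\rho_{n+1})\le(1+\lambda L_\mu)W_2^2(\rho_n,\nu)
 +2\lambda F(\nu)+e_n,
\]
where $e_n=2\lambda(U_{n+1}-U_n)+\lambda^2(B^2+B^4/\mu)$. Add $2F(\nu)/L_\mu$ to both sides and
take the infimum over $\nu$. This gives
\[
 \cM(\rho_{n+1})+2\lambda F(\rho_{n+1})\le(1+\lambda L_\mu)\cM(\rho_n)+e_n .
\]
By Lemma~\ref{lem:moreau}, $2F(\rho_{n+1})\ge(L_\mu+\alpha)\cM(\rho_{n+1})$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\emph{The entropy bound.} Assume \eqref{eq:step}. By convexity we may take $\theta_0$ to be
deterministic. The condition $|\theta_0|\le r_0$ means $|Z_0|^2\le2(d+\beta b)$. Let
$\rho_n=\Law(Z_n)$ and $H_n=H(\rho_n|\bar\pi)=H(\Law(\theta_n)|\pi_\beta)$. By
Lemma~\ref{lem:psi}(ii), $H_1\le C_H$.

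Put $\eta=e^{-T}$ and write $P=(1-\eta)P'+\eta P''$, where $P'$ and $P''$ are the kernels
conditioned on $E_1\le T$ and on $E_1>T$. Let $k'$ and $k''$ be the $\bar\pi$-densities of
$\bar\pi P'$ and $\bar\pi P''$. By Lemma~\ref{lem:inv} both are at most $e^\Psi$. On
$\{|y|\le r\}$, Lemmas~\ref{lem:inv} and \ref{lem:psi}(i) give
\[
 \log k'\le\log\frac{1+\eta}{1-\eta}\le3\eta,\qquad\log k''\le\Theta .
\]
Suppose $H_n<\infty$. By convexity,
\begin{align*}
 H_{n+1}&\le(1-\eta)H(\rho_nP'|\bar\pi)+\eta H(\rho_nP''|\bar\pi)\\
 &=(1-\eta)H(\rho_nP'|\bar\pi P')+\eta H(\rho_nP''|\bar\pi P'')\\
 &\quad+(1-\eta)\int\log k'\,d(\rho_nP')+\eta\int\log k''\,d(\rho_nP'').
\end{align*}
By joint convexity and Lemma~\ref{lem:contr}, the two entropies add up to at most
$(1-\frac45\alpha\lambda)H_n$. By Lemmas~\ref{lem:psi}(i) and \ref{lem:mom}(ii), the two
integrals add up to at most
\[
 3\eta+\Theta\eta+\int_{|y|>r}\Psi\,d\rho_{n+1}
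 \le2\Theta e^{-T}+\frac{3\Theta}{\omega^2}e^{-3T/2}
 \le\frac{3\Theta}{2\omega^2}e^{-T}\le\frac{3e^{-T}}{4\lambda^2\mu^2}.
\]
Here we used $\Theta\ge3$, then $\omega^2\le\frac1{16}$ and $T\ge2$, and finally
$\Theta\le1/(32\omega^2)$, which follows from \eqref{eq:step2}. Thus
\[
 H_{n+1}\le\bigl(1-\tfrac45\alpha\lambda\bigr)H_n+\frac{3e^{-T}}{4\lambda^2\mu^2},
\]
and iteration proves \eqref{eq:mainH}.

\medskip\noindent\emph{General initial laws.} In the original variable, Lemma~\ref{lem:mom}(i) is
the hypothesis of Lemma~\ref{lem:loc} with $\bar r=r_0$ and $c=\kappa\ge\frac45\alpha\lambda$.
For $n\ge1$ the supremum in that lemma involves only $k\ge1$. By (F2) and \eqref{eq:mainH},
\[
 W_2^2(\Law(\theta_n),\pi_\beta)\le\frac{2e^{-T}}{\alpha^2\mu^2\beta\lambda^3}
 +\Bigl(\frac{2C_H}{\alpha\beta}+4\,\E|\theta_0|^2\Bigr)e^{-\frac45\alpha\lambda(n/2-1)} .
\]
Since $e^{4\alpha\lambda/5}\le2$, this gives \eqref{eq:mainT}.

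\medskip\noindent\emph{Choice of the level.} Let $T=(\lambda_\star/\lambda)^{1/(p+1)}$. Suppose
first that $T\ge p+1$. Since $R_T^2\le TR_1^2$, we have $M_T\le T^pM_1$, so \eqref{eq:step}
holds. Moreover
\[
 \lambda^{-3/2}e^{-T/2}=\lambda_\star^{-3/2}\,T^{3(p+1)/2}e^{-T/2}
 \le\lambda_\star^{-3/2}(3p+3)^{3(p+1)/2}e^{-T/4},
\]
because $T^ke^{-T/4}\le(4k/e)^k$. So \eqref{eq:mainT} implies \eqref{eq:main}. If instead
$T<p+1$, Lemma~\ref{lem:mom}(i) gives
\[
 W_2(\Law(\theta_n),\pi_\beta)\le\|\theta_n\|_2+r_0\le e^{-\kappa n}\|\theta_0\|_2+2r_0 .
\]
This implies \eqref{eq:main}, since $2r_0\le C_Ee^{-T/4}$ in this case. \qed

\subsection{Proof of Theorem \ref{thm:batch}}\label{pf:batch}
The potential $u$ satisfies A1--A3 with the common constants, and $h=\sum_jc_jh_j$ is a
subgradient selection for it. Define $\Phi$, $G$ and $\Psi$ from $u$ as before, and $G_j$ from
$h_j$. The kernel is now \eqref{eq:kernel} with the weight
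$1-\sum_jc_j\chi(\omega\ip{v}{G_j(z)})$.

The one-step inequalities in the proof of Lemma~\ref{lem:mom} hold for each $j$, and hence for
the average. The proofs of Lemmas~\ref{lem:psi} and \ref{lem:contr} use only that the weight is
one minus an odd function of $v$ bounded by $\frac12$. So these three lemmas remain valid.

In Lemma~\ref{lem:inv}, the bound in \eqref{eq:k} and the estimate for the second region are
unchanged. In the first region put $a^j_s=\omega\ip{v_s}{G_j(z_s)}$, so that
$a_s=\sum_jc_ja_s^j$. Then
\[
 1-\sum_jc_j\chi(a_s^j)\le(1-a_s)+\sum_jc_j\bigl(a_s^j-\tfrac12\bigr)_+ .
\]
The first summand is handled by \eqref{eq:cancel}. Each $u_j$ satisfies A1 and A3, so
\eqref{eq:oneside} holds for $a^j$ as well as for $a$. Put $A_j=\max\{a_0,a_0^j\}+\frac1{16}$. The
argument for \eqref{eq:excess} gives
\[
 \int_0^Te^{\varphi(s)-s}\bigl(a_s^j-\tfrac12\bigr)_+ds\le e^{8T(A_j-\frac12)}
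 \le e^{-7T/2}\bigl(e^{8Ta_0}+e^{8Ta_0^j}\bigr).
\]
The right-hand side has $\gamma$-integral at most $2e^{-3T/2}$. By \eqref{eq:slack},
Lemma~\ref{lem:inv} holds as stated, and Appendix~\ref{pf:main} applies without change. \qed

\subsection{Proof of Theorem \ref{thm:tula}(i)}\label{pf:tula}
Start from a point $x$ with $|x|\le r_\star$, and let
$q=(1+\lambda L_\mu)/(1+\lambda(L_\mu+\alpha))$. Since $U_i\ge0$, summation by parts gives, for
$k\ge1$,
\[
 \sum_{i=0}^{k-1}q^{k-1-i}(U_{i+1}-U_i)
 =U_k-q^{k-1}U_0-(1-q)\sum_{i=1}^{k-1}q^{k-1-i}U_i\le U_k .
\]
We have $\cM(\rho_0)\le W_2^2(\delta_x,\pi_\beta)\le4r_\star^2$ and
$2U_k\le4B^2/\mu\le B^2/\alpha$. Iterating Lemma~\ref{lem:one} therefore yields
\[
 \cM(\rho_k)\le4r_\star^2q^k+2\lambda U_k+\frac\lambda\alpha\Bigl(B^2+\frac{B^4}\mu\Bigr)
 \le4r_\star^2q^k+\frac\lambda\alpha\Bigl(2B^2+\frac{B^4}\mu\Bigr).
\]
If $\lambda(L_\mu+\alpha)\le1$, then $q\le e^{-\alpha\lambda/2}$, and Lemma~\ref{lem:moreau}
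gives, for all $k\ge0$,
\begin{equation}\label{eq:ball}
 W_2^2(\rho_k,\pi_\beta)\le C_1^2\lambda+4(1+L_\mu/\alpha)\,r_\star^2\,e^{-\alpha\lambda k/2}.
\end{equation}
If $\lambda(L_\mu+\alpha)>1$, then
$C_1^2\lambda\ge2B^2/\alpha^2\ge4r_\star^2\ge W_2^2(\rho_k,\pi_\beta)$, so \eqref{eq:ball} holds
in this case too.

By Lemma~\ref{lem:momT}, Lemma~\ref{lem:loc} applies with $\bar r=r_\star$ and
$c=\lambda\mu/4\ge\alpha\lambda$. Since
$(1-c)^{\lfloor n/2\rfloor}\le2e^{-\alpha\lambda n/4}$, we obtain
\[
 W_2^2(\Law(\theta_n),\pi_\beta)\le C_1^2\lambda+C_2^2e^{-\alpha\lambda n/4}
\]
for every initial law satisfying A4. Taking square roots completes the proof. \qed

\section{Table of Constants}
In the table, $m,K,L,\mu,R,p$ and $b_c$ are fixed, $\bar d=1+d/\beta$, and
$\E|\theta_0|^2=\cO(\bar d)$. For SG-TULAc, replace $\bar d$ by $d(1+1/\beta)$ in the last two
rows.
\[
\begin{array}{|c|l|l|}
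\hline
\textbf{Constant}&\textbf{Role}&\textbf{Order}\\
\hline
1/\alpha&\text{relaxation time (Proposition \ref{prop:lsi})}&\cO(e^{\beta(L+\mu)R^2/2})\\
M_T&\text{squared drift bound at level }T&\cO((\bar d+T/\beta)^p)\\
1/\lambda_\star&\text{inverse stepsize scale of SG-TULAs}&\cO(\beta\bar d^{\,p})\\
C_E&\text{bias prefactor of SG-TULAs}&\cO(\alpha^{-1}\beta\bar d^{\,3p/2})\\
C_D^2&\text{initial error of SG-TULAs}&\cO\bigl(\alpha^{-1}(\bar d^{\,p}+\bar d\log\frac1{\lambda\mu})\bigr)\\
C_1&\text{bias prefactor of SG-TULA}&\cO(\alpha^{-1}\bar d^{\,p})\\
C_2^2&\text{initial error of SG-TULA}&\cO(\alpha^{-1}\bar d)\\
\hline
\end{array}
\]
\end{document}
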